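\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\WG}{\mathcal{W}^{GLS}}
\newcommand{\Eh}{\widehat{E}}

\title{An Exact $F$ Test with the Power of GLS in Multivariate Regression with Heteroskedastic and Autocorrelated Errors}
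\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We construct tests for the intercepts and slopes of an $N$-equation regression whose errors follow an unrestricted Gaussian VAR($p$). The statistics have an exact $F$ distribution under the null hypothesis for every value of the VAR parameters, including unit and explosive roots. With stationary regressors and uniformly stable errors, their power converges uniformly to that of the infeasible GLS test whenever $N/T\to0$. For the test of zero intercepts, this range cannot be enlarged. For fixed $N$, the tests remain asymptotically valid and equivalent to GLS without normality.

\section{Introduction}

The test of Gibbons, Ross, and Shanken (1989), or GRS test, asks whether the intercepts in a system of factor regressions are all zero. With independent normal errors it has two attractive properties. Its null distribution is exactly $F$, whatever the error covariance matrix, and it is asymptotically as powerful as a test that knows this matrix. Both properties fail when the errors are autocorrelated.

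Moriya and Noda (2025) model the errors as an unrestricted VAR($p$) and build Wald tests from feasible GLS, in the tradition of Cochrane and Orcutt (1949). This restores efficiency but not exactness, and their simulations show how much is at stake. With 25 equations, three factors, 200 observations, and an autoregressive coefficient of $0.3$, the nominal 5\% Prais--Winsten test rejects a true null 74\% of the time. The GRS test rejects it 72\% of the time, and a kernel-based robust test 85\% of the time. Moriya and Noda (2026) turn to a bootstrap, and Feng, Ma, and Wang (2026) study high-dimensional alpha tests with dependent observations. These procedures rest on large-sample approximations.

Existing finite-sample methods give up either information or the exact level. Ogawara (1951), Hannan (1955), and Krishnaiah and Murthy (1966) obtain exact tests by conditioning on alternate observations. For an intercept this can discard half of the information or more (Section~\ref{sec:compare}). Dufour and Torr\`es (2000) develop this approach and combine tests from different subsamples. Dufour (1990) projects a joint confidence set for the regression and AR(1) coefficients, which is conservative. Preinerstorfer and P\"otscher (2016) show that standard autocorrelation-robust tests of an intercept have size one over stationary AR(1) errors, whatever the critical value. P\"otscher and Preinerstorfer (2018) give conditions under which a worst-case critical value controls size. We know of no earlier statistic that has both an exact $F$ distribution and the asymptotic power of GLS for general stationary regressors, even for one equation with AR(1) errors.

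In this paper, we construct such a statistic. We add to the regression many artificial copies of the regressors, which we call replicas. They have identical sample autocovariances and are orthogonal to each other at all lags up to $p$. Given the OLS residuals, the coefficients on the different replicas are independent and have one common covariance matrix, which is essentially that of the GLS estimator. The unknown VAR parameters enter their means only as coefficients on observable variables. A second OLS regression, run across the replicas, is therefore a classical normal linear model. The VAR is never estimated.

Several ingredients are borrowed. The conditioning extends that of Ogawara and Hannan, and the second regression is a covariance adjustment in the sense of Rao (1967). Artificial regressors with prescribed cross-products are used by Barber and Cand\`es (2015) and Lei and Bickel (2021) for independent or exchangeable errors. Subba Rao (2018) studentizes time series statistics with approximate copies of them. Condition (R1) below has the algebraic form of the error-correction conditions of Knill and Laflamme (1997). Our contribution is to show that lag-matched replicas give an exact pivot, that enough of them exist, and that they retain asymptotically all of the GLS information when $N=o(T)$.

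Section~\ref{sec:model} sets out the model, the replicas, and the exact test. Section~\ref{sec:power} compares its power with that of GLS, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Model and Test}\label{sec:model}

\subsection{The Model}

We observe $Y_t\in\RR^N$ and $x_t\in\RR^k$, where
\begin{align}
Y_t&=\alpha+Bx_t+e_t, && t=1,\dots,T,\label{eq:model}\\
e_t&=\Phi_1e_{t-1}+\dots+\Phi_pe_{t-p}+\varepsilon_t, && t=p+1,\dots,T.\label{eq:var}
\end{align}
The integer $p\ge1$ need only be an upper bound on the lag order. With one row per date, the model is $Y=\mu+E$, where $\mu=\iota\alpha'+XB'$ and $\iota$ is the $T\times1$ vector of ones. We consider the two hypotheses
\[
H_\alpha:\ \alpha=0,\qquad\qquad H_B:\ R\vecop(B')=r_0,
\]
where $R$ has full row rank. The number of restrictions is $r$, so $r=N$ for $H_\alpha$.

\begin{assumption}\label{a:gauss}
The matrix $X$ is nonrandom. The vectors $\varepsilon_{p+1},\dots,\varepsilon_T$ are i.i.d.\ $\cN(0,\Omega)$ with $\Omega$ positive definite, and are independent of $(e_1,\dots,e_p)$.
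\end{assumption}

Nothing is assumed about $\Phi_1,\dots,\Phi_p$ or about the distribution of $(e_1,\dots,e_p)$. As in Moriya and Noda (2025), heteroskedasticity means that $\Omega$ is unrestricted. Random regressors that are independent of the errors are covered by conditioning on them.

Let $L$ be the $T\times T$ cyclic lag matrix, $(Lz)_t=z_{t-1}$ with dates taken modulo $T$. Thus $L'=L^{-1}$ and $L\iota=\iota$. The first $p$ and last $p$ rows of a matrix are its \emph{edge rows}, and the matrix is \emph{interior} if they are zero. Let $P_\circ$ be the orthogonal projector that sets the edge rows to zero and centers the remaining rows. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm.

\begin{assumption}\label{a:design}
For some $c_x\ge1$, we have $\|X\|^2\le c_xT$, and the matrix $J_X=P_\circ[L^{-p}X,\dots,L^pX]$ satisfies $J_X'J_X\succeq(T/c_x)I$.
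\end{assumption}

Our bounds are stated in terms of the observable quantities
\[
\zeta^2=\frac1T\Big(1+\sum_{t\le2p}\|x_t\|^2+\sum_{t>T-2p}\|x_t\|^2\Big),\qquad
\delta=\begin{cases}(N/T)^{2/3}+\zeta&\text{for }H_\alpha,\\ N/T+\zeta^2&\text{for }H_B.\end{cases}
\]
Suppose that $x_t$ is stationary and ergodic and that $(x_{t-p},\dots,x_{t+p})$ has a finite nonsingular covariance matrix. Then, almost surely, Assumption~\ref{a:design} holds for all large $T$ and $\zeta\to0$. In this case $\delta\to0$ if and only if $N/T\to0$.

Throughout, $c$ and $C$ are positive constants that depend only on $(p,k,c_x)$ and may change from line to line.

\subsection{Replicas of the Regressors}

Let $s_1=1$ and $s_b=0$ for $b\ge2$.

\begin{definition}
A \emph{replica system} is a list of nonrandom interior $T\times d$ matrices $W_1,\dots,W_n$ with the following properties. There are $d\times d$ matrices $\Lambda_j$, with $\Lambda_0$ nonsingular, and a $d\times k$ matrix $A$ such that, for all $|j|\le p$:
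\begin{itemize}
\item[\textup{(R1)}] $W_b'L^jW_b=\Lambda_j$ for all $b$, and $W_a'L^jW_b=0$ for $a\ne b$;
\item[\textup{(R2)}] $W_b'L^jX=s_b\Lambda_jA$ for all $b$, and $W_b'\iota=0$ for $b\ge2$;
\item[\textup{(R3)}] for $H_\alpha$, the first row of $A$ is zero; for $H_B$, $d=k$, $A=I_k$, and $W_1'\iota=0$.
\end{itemize}
\end{definition}

Every replica system with enough members will give an exact test. For the test to be efficient, $W_1$ must be close to the actual design and $n$ must be large relative to $N$. The first theorem shows that these requirements are compatible. Put $q=2pdN$, and let $\bar x$ be the mean of $x_{p+1},\dots,x_{T-p}$.

\begin{theorem}\label{t:exist}
There is $\delta_0\in(0,1)$, depending only on $(p,k,c_x)$, with the following property. If Assumption~\ref{a:design} holds and $\delta\le\delta_0$, the construction in Appendix~\ref{app:exist} gives a replica system such that:
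\begin{itemize}
\item[\textup{(i)}] $n\ge cN/\delta$ and $n\ge2(q+r+2)$.
\item[\textup{(ii)}] Condition \textup{(R1)} holds for all $|j|\le2p$, the matrix $[L^{-p}W_1,\dots,L^pW_1]$ has full column rank, and the first $2p$ rows of $W_2,\dots,W_n$ are zero.
\item[\textup{(iii)}] For $H_\alpha$, we have $d=k+1$, $A=[0,I_k]'$, and $W_1=[w,W_x]$ with $\|w-\iota\|^2\le C\delta T$ and $\|W_x-X\|^2\le C\zeta^2T$. For $H_B$, we have $\|W_1-(X-\iota\bar x')\|^2\le C\zeta^2T$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:exist}.

\medskip
The construction does not use $Y$. It requires one contracting iteration, one moving-average factorization, and bases for the solutions of homogeneous linear equations.

\subsection{Exact Wald Tests}

Fix a replica system with $n>q+r$. The statistic comes from two OLS regressions. First regress $Y$ on all the replicas, which gives the coefficients and residuals
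\[
U_b=\Lambda_0^{-1}W_b'Y\in\RR^{d\times N},\qquad \Eh=Y-\sum_{b=1}^nW_bU_b.
\]
For $H_\alpha$, let $\cH U$ be the transposed first row of $U$, and put $r_0=0$. For $H_B$, let $\cH U=R\vecop(U)$. Define
\[
y_b=\cH U_b-s_br_0\in\RR^r,\qquad v_b=\big(\vecop(W_b'L^j\Eh)\big)_{0<|j|\le p}\in\RR^q.
\]

Next regress $y_b$ on $s_b$ and $v_b$ over $b=1,\dots,n$, and apply the classical multivariate $F$ test to the coefficient on $s_b$. Explicitly, let $y$, $s$, and $V$ have rows $y_b'$, $s_b$, and $v_b'$. Let $M$ be the projector onto the orthogonal complement of the columns of $V$. Put $\omega=s'Ms$ and $g=Ms/\sqrt\omega$. If $\omega=0$, let $g$ instead be any unit vector in the range of $M$, chosen as a function of $V$. The statistic is
\begin{equation}\label{eq:F}
\cF=\frac{\nu}{r}\;g'y\,\big[y'(M-gg')y\big]^{-1}y'g,\qquad \nu=n-\rank V-r.
\end{equation}
The test rejects at level $\gamma$ when $\cF$ exceeds the $1-\gamma$ quantile of $F_{r,\nu}$.

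\begin{theorem}\label{t:exact}
Let Assumption~\ref{a:gauss} hold, and take any replica system with $n>q+r$. Given $\Eh$, the statistic $\cF$ has a noncentral $F_{r,\nu}$ distribution, which is central under the null hypothesis. Hence the test is unbiased, and its null rejection probability equals $\gamma$ for all $\Phi_1,\dots,\Phi_p$, all $\Omega$, and all initial conditions.

For the system of Theorem~\ref{t:exist}, $\rank V=q$ and $\omega>0$ almost surely. Under the null hypothesis we then have, unconditionally,
\[
\cF\sim F_{r,\,n-q-r}.
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:exact}.

\medskip
Inverting the test of $H_B$ gives confidence ellipsoids with exact coverage. For $N=r=1$, these are Student intervals for a slope in the Cochrane--Orcutt model. Applying the test of $H_\alpha$ to $Y-\iota\alpha_0'$ gives exact confidence sets for $\alpha$. Theorem~\ref{t:exact} also covers equation-specific regressors, by taking $X$ to contain all of them. The power results below refer to the model \eqref{eq:model} with $B$ unrestricted.

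\section{Power Comparison}\label{sec:power}

\subsection{Comparative Tests}\label{sec:compare}

Power comparisons need a bound on the strength of the serial dependence.

\begin{assumption}\label{a:kappa}
The vector $(e_1,\dots,e_p)$ is normal with mean zero. For some positive definite $\Psi$ and some $\kappa\ge1$, the matrix $\Gamma=\Var(\vecop E')$ satisfies
$I_T\otimes\Psi\preceq\Gamma\preceq\kappa\,I_T\otimes\Psi$.
\end{assumption}

For stationary errors, the bound holds if $2\pi$ times the spectral density lies between $\Psi$ and $\kappa\Psi$. It requires neither sparsity nor weak cross-sectional dependence. For example, if $p=1$ and $\Phi_1=\phi I_N$ with $|\phi|<1$, then $\kappa=(1+|\phi|)^2/(1-|\phi|)^2$ works for every $N$ and $\Omega$. The test uses neither $\Psi$ nor $\kappa$.

Our benchmark is the GLS Wald test that knows $\Gamma$. Equip the $T\times N$ matrices with the inner product $\langle G,H\rangle_\Gamma=\vecop(G')'\Gamma^{-1}\vecop(H')$. Let $\cM$ be the space of all means $\iota\alpha'+XB'$. Write the set of null means as $\mu_0+\cM_0$, where $\cM_0$ is a linear subspace. Let $\Pi$ be the $\Gamma$-orthogonal projector onto $\cM\ominus\cM_0$, the orthogonal complement of $\cM_0$ in $\cM$. The GLS Wald statistic is
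\[
\WG=\|\Pi(Y-\mu_0)\|_\Gamma^2\sim\chi_r^2(\lambda),\qquad \lambda=\|\Pi(\mu-\mu_0)\|_\Gamma^2.
\]

The Ogawara--Hannan device is a special replica system for $H_\alpha$. For $p=1$, take $d=1$ and $A=0$. Let $W_1,\dots,W_n$ be an orthonormal basis of the interior vectors that are supported on even dates and orthogonal to $L^{-1}X$, $X$, and $LX$. Rotate the basis so that $W_b'\iota=0$ for $b\ge2$. If the errors are in fact i.i.d., the noncentrality in Theorem~\ref{t:exact} is at most $(W_1'\iota)^2\alpha'\Omega^{-1}\alpha$. For i.i.d.\ factors with squared Sharpe ratio $\vartheta^2=(\ex x_t)'\Var(x_t)^{-1}\ex x_t$, the ratio of this bound to $\lambda$ converges to
\[
\frac{1+\vartheta^2}{2(1+3\vartheta^2)}\le\frac12 .
\]
One loss comes from the omitted dates. The other comes from leaving the coefficients on leads and lags of the factors free. The system of Theorem~\ref{t:exist} removes both.

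\subsection{Power Results}

\begin{theorem}\label{t:power}
Let Assumptions~\ref{a:gauss}, \ref{a:design}, and \ref{a:kappa} hold with $\delta\le\delta_0$, and use the system of Theorem~\ref{t:exist}. Given $\Eh$, the noncentrality of $\cF$ is $\Delta/(1+h)$, where $\Delta$ is nonrandom, $h\ge0$, and
\begin{equation}\label{eq:bounds}
(1-C\kappa\delta)\lambda\le\Delta\le\lambda,\qquad
\ex h\le C\kappa\delta\Big(1+\frac\lambda n\Big),\qquad \frac r\nu\le C\delta.
\end{equation}
Consequently, if $(p,k,c_x)$ and $\gamma\in(0,1)$ are fixed and $\kappa\delta\to0$, then
\begin{equation}\label{eq:uniform}
\sup\big|\Pr(\cF\text{ rejects})-\Pr(\WG\text{ rejects})\big|\to0.
\end{equation}
The supremum is over all $(\alpha,B)$ and all error distributions that satisfy Assumptions~\ref{a:gauss} and \ref{a:kappa}.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:power}.

\medskip
With stationary regressors and bounded $\kappa$, the only growth condition is $N/T\to0$. The VAR may thus have far more parameters than there are dates. Beyond this range, no valid test of $H_\alpha$ matches GLS, exact or not. This is to be expected from the work of Salaevskii (1971) and Bai and Saranadasa (1996) on Hotelling's test, and we include a short direct proof. Let $\Phi_{\cN}$ be the standard normal distribution function and $z_\gamma$ its $1-\gamma$ quantile.

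\begin{proposition}\label{p:lower}
Let $[\iota,X]$ have full column rank, $T\to\infty$, and $N/T\to c_*\in(0,\infty]$. Take any sequence of tests of $H_\alpha$ that have level $\gamma$ under i.i.d.\ $\cN(0,\Omega)$ errors for every $\Omega$. There are alternatives with such errors at which their power falls below that of $\WG$ by at least
\[
\Phi_{\cN}(1-z_\gamma)-\Phi_{\cN}\big((1+c_*)^{-1/2}-z_\gamma\big)+o(1).
\]
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:lower}.

\medskip
Exactness uses normality, as it does for the GRS test. The last theorem shows that nothing is lost asymptotically under the weaker error assumptions of Moriya and Noda (2025).

\begin{theorem}\label{t:robust}
Fix $N$, $\Omega\succ0$, and $\Phi_1,\dots,\Phi_p$ such that $\det(I-\sum_j\Phi_jz^j)\ne0$ for $|z|\le1$. Let $e_t$ be the causal solution of \eqref{eq:var}, where $\varepsilon_t$, $t\in\mathbb Z$, are independent with mean zero, covariance $\Omega$, and uniformly bounded fourth moments. Let $X$ be nonrandom, satisfy Assumption~\ref{a:design} with fixed $c_x$, and have $\max_t\|x_t\|^2/T\to0$. Use the system of Theorem~\ref{t:exist}. Then
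\[
r\cF-\WG\overset{p}{\to}0
\]
along every sequence of parameters with bounded $\lambda$, and the null rejection probability converges to $\gamma$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:robust}.

\section{Conclusion}\label{sec:con}

Both defining properties of the GRS test can be recovered under unrestricted Gaussian VAR errors. The statistic \eqref{eq:F} has an exact $F$ distribution at every value of the autoregressive parameters. Under uniformly stable errors it has the asymptotic power of infeasible GLS throughout the range $N=o(T)$, which is the widest possible for the intercepts.

The efficient system does need a long sample. It has more than $q+r$ replicas of $d$ columns each, so for $H_\alpha$ it requires at least $T>(2pd+1)dN$. Our construction, whose constants are not optimized, requires more. In shorter samples Theorem~\ref{t:exact} still applies to cheaper systems such as the one in Section~\ref{sec:compare}. We have not run simulations, and the best replica system for a given $(N,T)$ remains to be determined.

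\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{t:exist}}\label{app:exist}

The first lemma removes the edge rows of a design so that the removed part is orthogonal, at every relevant lag, to what is left. Write $p_*=\sqrt{2p+1}$ and $J(Z)=[L^{-p}Z,\dots,L^pZ]$, so that $\|J(Z)\|=p_*\|Z\|$. Let $\sigma_{\min}(G)=\min_{\|u\|=1}\|Gu\|$.

\begin{lemma}\label{l:split}
Let $Z$ be $T\times d$. Let $\beta$ be the Frobenius norm of the edge rows of $J(Z)$, and let $\sigma=\sigma_{\min}(P_\circ J(Z))$. If $\sigma>0$ and $\sigma\ge8p_*\beta$, there is an interior matrix $W$ such that
\[
W'L^jZ=W'L^jW\quad(|j|\le p),\qquad \|W-Z\|\le2\beta,\qquad \sigma_{\min}(J(W))\ge\sigma/2 .
\]
Moreover, $\iota'W$ is the sum of the non-edge rows of $Z$.
\end{lemma}

\begin{proof}
Let $Z^e$ agree with $Z$ on the edge rows and vanish elsewhere. Put $J=J(Z)$ and $\tilde J=P_\circ J$. Then $\|Z^e\|\le\beta$ and $\|J'Z^e\|\le\beta^2$. On the set of matrices $K=P_\circ K$ with $\|K\|\le\beta$, consider the map
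\[
K\longmapsto\tilde J(\tilde J'\tilde J)^{-1}\big\{J(D)'D-J'Z^e\big\},\qquad D=Z^e+K .
\]
Since $\|D\|\le2\beta$, its values have norm at most $(4p_*+1)\beta^2/\sigma\le\beta$. Its Lipschitz constant is at most $4p_*\beta/\sigma\le1/2$. It therefore has a fixed point.

Because $J'\tilde J=\tilde J'\tilde J$, the fixed point satisfies $J'D=J(D)'D$. Hence $W=Z-D$ is interior and $J(W)'D=0$, which is the first claim. Also $\sigma_{\min}(J(W))\ge\sigma_{\min}(J)-\|J(D)\|\ge\sigma-2p_*\beta\ge\sigma/2$. The last claim follows from $\iota'K=0$.
\end{proof}

The second lemma reproduces the autocovariances of a long series exactly in a short one.

\begin{lemma}\label{l:template}
Let $W$ be $T\times d$, put $\Lambda_j=W'L^jW$, and suppose that $\tau=\sigma_{\min}(J(W))^2/\|\Lambda_0\|_{op}>0$. Put
\[
\ell=\big\lceil9pp_*\tau^{-1/2}\big\rceil,\qquad n_0=\Big\lfloor\frac{T-p}{d(\ell+2p)}\Big\rfloor .
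\]
There are interior $T\times d$ matrices $S_1,\dots,S_{n_0}$, with first $2p$ rows zero, such that $S_a'L^jS_b=\mathbf 1\{a=b\}\Lambda_j$ for $|j|\le2p$.
\end{lemma}

\begin{proof}
Let $\psi_t$ be proportional to $\sin(\pi t/(\ell+1))$ for $1\le t\le\ell$ and zero for all other integers, with $\sum_t\psi_t^2=1$. Put $\rho_j=\sum_t\psi_t\psi_{t-j}$. Then $\rho_1=\cos(\pi/(\ell+1))$ and $1-\rho_j=\frac12\sum_t(\psi_t-\psi_{t-j})^2$. By the triangle inequality, for $|j|\le2p$,
\[
0\le1-\rho_j\le j^2(1-\rho_1)\le\frac{2\pi^2p^2}{\ell^2}\le\frac{\tau}{4p_*^2}.
\]
Since $\tau\le1$, this gives $|\rho_j^{-1}-1|\le\tau/(2p_*^2)$.

The block Toeplitz matrix $(\Lambda_{j-i})_{0\le i,j\le2p}=J(W)'J(W)$ has smallest eigenvalue $\tau\|\Lambda_0\|_{op}$. As $\|\Lambda_j\|_{op}\le\|\Lambda_0\|_{op}$, replacing each $\Lambda_j$ by $\Lambda_j/\rho_j$ changes it by at most $\tau\|\Lambda_0\|_{op}/2$ in operator norm. It thus remains positive definite.

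We use two classical facts. A positive definite block Toeplitz matrix is the covariance matrix of consecutive values of a stationary vector autoregression (Whittle, 1963). A real stationary vector process whose autocovariances vanish at lags $|j|\ge\ell$ is a moving average of order at most $\ell-1$, by the Wold decomposition (Hannan, 1970).

By the first fact, there is a centered stationary process $f_t\in\RR^d$ with $\ex f_tf_{t-j}'=\Lambda_j/\rho_j$ for $|j|\le2p$. Multiply it by an independent scalar moving average with autocovariances $\rho_j$, and apply the second fact to the product. We obtain real $d\times d$ matrices $D_0,\dots,D_{\ell-1}$, with $D_t=0$ for other $t$, such that
\[
\sum_tD_tD_{t-j}'=\Lambda_j,\qquad|j|\le2p .
\]

For $i=1,\dots,d$, form a strand consisting of $2p$ zero rows followed by the transposed $i$th columns of $D_0,\dots,D_{\ell-1}$. Stack the $d$ strands into a block of $d(\ell+2p)$ rows. Divide the first $n_0d(\ell+2p)$ dates into $n_0$ consecutive intervals of this length. Let $S_a$ contain the block in the $a$th interval and zeros elsewhere. Nonzero rows in different strands are more than $2p$ dates apart, and the initial zeros prevent any cyclic wrap-around. For $|j|\le2p$, only products within a strand therefore contribute to $S_a'L^jS_b$, and the claim follows.
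\end{proof}

We now prove the theorem. Put $\eta=\sqrt\delta$ for $H_\alpha$ and $\eta=1$ for $H_B$. In both cases
\begin{equation}\label{eq:eta}
T\eta\ge N/\delta\ge1/\delta_0,\qquad\zeta\le\sqrt\delta\,\eta .
\end{equation}
In particular, $T$ is large when $\delta_0$ is small.

\emph{The first replica.} For $H_B$, take $Z=X-\iota\bar x'$, so that $P_\circ J(Z)=J_X$.

For $H_\alpha$, the lags of $\iota$ are collinear, so we perturb it. Choose a vector $\xi$ supported on the multiples of $2p+1$ in $(2p,T-2p]$ such that
\[
\|\xi\|^2=T,\qquad\xi'\iota=0,\qquad\xi'L^jX=0\quad(|j|\le2p).
\]
This is possible for large $T$, since there are only $1+(4p+1)k$ linear constraints. Take $Z=[\iota+\eta\xi,\,X]$. For $|j|\le p$ we have $P_\circ L^j(\iota+\eta\xi)=\eta L^j\xi$. These vectors have disjoint supports and are orthogonal to the columns of $J_X$.

In both cases, the quantities in Lemma~\ref{l:split} satisfy $\sigma\ge\eta\sqrt{T/c_x}$ and $\beta\le C\zeta\sqrt T$. By \eqref{eq:eta}, the lemma applies when $\delta_0$ is small. Call its output $W_1$, and put $\Lambda_j=W_1'L^jW_1$. Part (iii) and the rank claim in (ii) follow at once.

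For $H_\alpha$ we have $X=ZA$, so $W_1'L^jX=\Lambda_jA$ for $|j|\le p$. For $H_B$, the choice of $\bar x$ gives $W_1'\iota=0$, so $W_1'L^jX=W_1'L^jZ=\Lambda_j$. Thus (R3) holds, and (R2) holds for $b=1$.

\emph{The other replicas.} Since $\|\Lambda_0\|_{op}\le CT$, Lemma~\ref{l:template} applies to $W_1$ with $\tau\ge c\eta^2$. It gives $n_0\ge cT\eta-1$. For $u\in\RR^{n_0}$, put $S(u)=\sum_au_aS_a$. Then $S(u)'L^jS(\tilde u)=(u'\tilde u)\Lambda_j$ for $|j|\le2p$. The conditions
\[
S(u)'L^jW_1=0\quad(|j|\le2p),\qquad S(u)'L^jX=0\quad(|j|\le p),\qquad S(u)'\iota=0
\]
are at most $(4p+1)d^2+(2p+1)dk+d$ homogeneous linear equations in $u$. Let $u^{(2)},\dots,u^{(n)}$ be an orthonormal basis of their solutions, and set $W_b=S(u^{(b)})$. Then (R1), (R2), and (ii) hold. Finally, $n\ge cT\eta-C$ and $q+r+2\le CN$. By \eqref{eq:eta}, part (i) holds when $\delta_0$ is small. \qed

\subsection{Proof of Theorem~\ref{t:exact}}\label{app:exact}

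Put $\tilde\Phi_0=I_N$ and $\tilde\Phi_i=-\Phi_i$. For $T\times N$ matrices $G$ and $H$ with rows $G_t'$ and $H_t'$, define
\[
\cQ(G,H)=\sum_{t=p+1}^T\Big(\sum_{i=0}^p\tilde\Phi_iG_{t-i}\Big)'\Omega^{-1}\Big(\sum_{l=0}^p\tilde\Phi_lH_{t-l}\Big),
\qquad Q_j=\sum_{l-i=j}\tilde\Phi_i'\Omega^{-1}\tilde\Phi_l .
\]
If $G$ is interior, each of its nonzero rows appears in this sum with all of $\tilde\Phi_0,\dots,\tilde\Phi_p$. Hence $\cQ(G,H)=\sum_{|j|\le p}\sum_{t=p+1}^{T-p}G_t'Q_jH_{t-j}$. With $\langle U,\tilde U\rangle=\tr(U'\tilde U)$, this gives
\begin{equation}\label{eq:Q}
\cQ(W_bU,H)=\langle U,\mathcal L_bH\rangle,\qquad\text{where}\quad\mathcal L_bH=\sum_{|j|\le p}W_b'L^jHQ_j'.
\end{equation}

Define $\cK U=\sum_{|j|\le p}\Lambda_jUQ_j'$. By (R1), $\mathcal L_b(W_aU)=\mathbf 1\{a=b\}\cK U$. Since $\cQ$ is symmetric, $\cK$ is self-adjoint. It is also positive definite. Indeed, if $U\ne0$, the first nonzero row of $W_bU$ occurs after date $p$ and contributes a positive term to $\cQ(W_bU,W_bU)$.

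By (R2), $\mathcal L_b\mu=s_b\cK\Theta$, where
\begin{equation}\label{eq:Theta}
\Theta=AB'+\cK^{-1}\Big(W_1'\iota\,\alpha'\sum_{|j|\le p}Q_j'\Big).
\end{equation}
Apply $\cK^{-1}\mathcal L_b$ to the identity $\sum_aW_aU_a+\Eh=\mu+E$. The result is
\begin{equation}\label{eq:reg}
U_b=s_b\Theta-\cK^{-1}\mathcal L_b\Eh+\Xi_b,\qquad\Xi_b=\cK^{-1}\mathcal L_bE .
\end{equation}

The first $p$ rows of $\Eh$ are those of $Y$. Given these rows, the other rows of $Y$ have density proportional to $\exp\{-\cQ(Y-\mu,Y-\mu)/2\}$. The decomposition $Y=\sum_bW_bU_b+\Eh$ is a linear change of variables. By \eqref{eq:Q}, the density of $(U_1,\dots,U_n)$ given $\Eh$ is therefore proportional to
\[
\prod_{b=1}^n\exp\Big\{-\tfrac12\langle U_b,\cK U_b\rangle+\langle U_b,\mathcal L_b(\mu-\Eh)\rangle\Big\}.
\]
Thus, given $\Eh$, the matrices $\Xi_1,\dots,\Xi_n$ are i.i.d.\ normal with mean zero and covariance operator $\cK^{-1}$.

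Since $W_b'\Eh=0$, the matrix $\mathcal L_b\Eh$ is a linear function of $v_b$, and the function is the same for every $b$. Applying $\cH$ to \eqref{eq:reg} gives, for some nonrandom $r\times q$ matrix $\Upsilon$,
\begin{equation}\label{eq:second}
y_b=s_b\theta+\Upsilon v_b+\cH\Xi_b,\qquad\theta=\cH\Theta-r_0 .
\end{equation}
Given $\Eh$, this is a linear model with fixed regressors and i.i.d.\ $\cN(0,\Sigma)$ errors, where $\Sigma=\cH\cK^{-1}\cH^*$. The map $\cH$ is onto, so $\Sigma\succ0$.

Consequently, given $\Eh$, the vector $y'g$ is $\cN(\sqrt\omega\,\theta,\Sigma)$. It is independent of $y'(M-gg')y$, which is Wishart with scale $\Sigma$ and $\nu+r-1\ge r$ degrees of freedom. By the distribution of Hotelling's statistic (Anderson, 2003, Theorem 5.2.2), $\cF$ is conditionally $F_{r,\nu}$ with noncentrality
\begin{equation}\label{eq:nc}
\omega\Delta,\qquad\Delta=\theta'\Sigma^{-1}\theta .
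\end{equation}
By \eqref{eq:Theta} and (R3), $\theta=0$ under either null hypothesis. Noncentral $F$ distributions increase stochastically with the noncentrality, so the test is unbiased.

Now take the system of Theorem~\ref{t:exist}. The residual from regressing $L^jW_b$ on all the replicas is $L^jW_b-W_b\Lambda_0^{-1}\Lambda_j$. Place these residuals, for $0<|j|\le p$, side by side in a $T\times2pd$ matrix $G_b$. Then $v_b$ is a fixed rearrangement of $G_b'Y$. The $(i,j)$ block of $G_a'G_b$ is
\[
\mathbf 1\{a=b\}\big(\Lambda_{j-i}-\Lambda_i'\Lambda_0^{-1}\Lambda_j\big),
\]
by Theorem~\ref{t:exist}(ii). The common matrix $G_b'G_b$ is a Schur complement in $J(W_1)'J(W_1)$, so it is positive definite. Hence the matrices
\begin{equation}\label{eq:Gbar}
\bar G_b=G_b(G_1'G_1)^{-1/2},\qquad b=1,\dots,n,
\end{equation}
together have orthonormal columns.

For $b\ge2$, the first $p$ rows of $G_b$ are zero. It follows that $(v_2,\dots,v_n)$ has a Lebesgue density. Since $n-1\ge q$, these vectors span $\RR^q$ almost surely. The Sherman--Morrison formula then gives
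\begin{equation}\label{eq:h}
\omega=\frac1{1+h},\qquad h=v_1'\Big(\sum_{b\ge2}v_bv_b'\Big)^{-1}v_1 ,
\end{equation}
so $\omega>0$. \qed

\subsection{Proof of Theorem~\ref{t:power}}\label{app:power}

The form of the noncentrality is given by \eqref{eq:nc} and \eqref{eq:h}. The bound on $r/\nu$ follows from Theorem~\ref{t:exist}(i).

For a matrix $H$ with $N$ columns, put $\|H\|_\Psi=\|H\Psi^{-1/2}\|$. Assumption~\ref{a:kappa} gives, for $T\times N$ matrices,
\begin{equation}\label{eq:norms}
\kappa^{-1}\|H\|_\Psi^2\le\|H\|_\Gamma^2\le\|H\|_\Psi^2 .
\end{equation}
For $a\in\RR$ and $u\in\RR^k$, Assumption~\ref{a:design} gives $\|a\iota+Xu\|\ge\|P_\circ Xu\|\ge\sqrt{T/c_x}\,\|u\|$. It also gives $|a|\sqrt T\le\|a\iota+Xu\|+\sqrt{c_xT}\,\|u\|$. Therefore
\begin{equation}\label{eq:smin}
\sigma_{\min}([\iota,X])\ge c\sqrt T .
\end{equation}

\emph{Step 1: $\Delta$ as a projection.} The innovations are uncorrelated with the initial values. Hence $\langle G,H\rangle_\Gamma$ equals $\cQ(G,H)$ plus a bilinear form in the first $p$ rows of $G$ and $H$. The two agree when $G$ is interior.

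Let $\cS=\{W_1U:U\in\RR^{d\times N}\}$ and $\cS_0=\{W_1U:\cH U=0\}$. Let $\Pi_1$ be the $\Gamma$-orthogonal projector onto the $r$-dimensional space $\cS\ominus\cS_0$. By \eqref{eq:Q}, the $\Gamma$-orthogonal projection of any $H$ onto $\cS$ is $W_1U$ with $U=\cK^{-1}\mathcal L_1H$. Therefore
\begin{equation}\label{eq:Pi1}
\|\Pi_1H\|_\Gamma^2=\min_{\cH\tilde U=\cH U}\langle\tilde U,\cK\tilde U\rangle=(\cH U)'\Sigma^{-1}\cH U .
\end{equation}
In particular, $\Delta=\|\Pi_1(\mu-\mu_0)\|_\Gamma^2$, and $\Pi_1$ vanishes on $\cM_0$. Thus $\Pi_1(\mu-\mu_0)=\Pi_1\Pi(\mu-\mu_0)$, which gives $\Delta\le\lambda$.

\emph{Step 2: the lower bound on $\Delta$.} We may assume that $\kappa\delta$ is small, since otherwise the bound is trivial for large $C$. All distances are in the $\Gamma$-norm.

For $H_\alpha$, we have $\lambda=\dist^2(\iota\alpha',\cM_0)$ and
\[
\Delta=\dist^2(\iota\alpha',\cS_0)-\dist^2(\iota\alpha',\cS).
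\]
By \eqref{eq:norms} and \eqref{eq:smin}, $T\|\alpha'\|_\Psi^2\le C\kappa\lambda$. Theorem~\ref{t:exist}(iii) then gives
\begin{equation}\label{eq:walpha}
\dist^2(\iota\alpha',\cS)\le\|(\iota-w)\alpha'\|_\Psi^2\le C\kappa\delta\lambda .
\end{equation}
The elements of $\cS_0$ are $W_xH$ with $H\in\RR^{k\times N}$. By the same inequalities,
\[
\|(X-W_x)H\|_\Gamma\le C\zeta\sqrt T\,\|H\|_\Psi\le C\zeta\sqrt\kappa\,\|\iota\alpha'-XH\|_\Gamma .
\]
Hence $\|\iota\alpha'-W_xH\|_\Gamma\ge(1-C\zeta\sqrt\kappa)\sqrt\lambda$ for every $H$. As $\zeta\le\delta$, we obtain $\Delta\ge(1-C\kappa\delta)\lambda$.

For $H_B$, put $Z=X-\iota\bar x'$. By \eqref{eq:Theta} and \eqref{eq:Pi1}, $\Delta$ is the minimum of $\|W_1H\|_\Gamma^2$ over all $H$ with $R\vecop H=R\vecop(B')-r_0$. For each such $H$, we have $ZH-(\mu-\mu_0)\in\cM_0$, so $\|ZH\|_\Gamma^2\ge\lambda$. Moreover, $W_1H$ is the $\Gamma$-orthogonal projection of $ZH$ onto $\cS$. Therefore
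\[
\|W_1H\|_\Gamma^2=\|ZH\|_\Gamma^2-\|(Z-W_1)H\|_\Gamma^2\ge(1-C\kappa\zeta^2)\|ZH\|_\Gamma^2\ge(1-C\kappa\delta)\lambda .
\]

\emph{Step 3: the bound on $h$.} The quantity $h$ is unchanged when one invertible linear map is applied to all the $v_b$. We may thus replace $v_b$ by $\bar v_b=\vecop(\bar G_b'Y\Psi^{-1/2})$. By \eqref{eq:Gbar} and Assumption~\ref{a:kappa}, the stacked vector $(\bar v_1,\dots,\bar v_n)$ is normal with covariance between $I$ and $\kappa I$. In distribution, it is the sum of a standard normal vector and an independent normal vector.

Condition on the second summand and on $\bar v_1$. The $(n-1)\times q$ matrix with rows $\bar v_b'$, $b\ge2$, then has independent normal entries of variance one. Rotate $\RR^q$ so that $\bar v_1$ lies on the first axis. Then $\|\bar v_1\|^2/h$ is the residual sum of squares from regressing the first column of this matrix on the other columns. Given those columns, it is a noncentral $\chi^2_{n-q}$ variable, whose reciprocal has mean at most $1/(n-q-2)$. Hence
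\[
\ex h\le\frac{\ex\|\bar v_1\|^2}{n-q-2}\le\frac{2\,(\kappa q+\|\ex\bar v_1\|^2)}{n}.
\]

By (R2), $G_1'X=0$. For $H_B$ we also have $G_1'\iota=0$, so $\ex\bar v_1=0$. For $H_\alpha$ we have $G_1'w=0$, so \eqref{eq:walpha} gives
\[
\|\ex\bar v_1\|^2\le\|(\iota-w)\alpha'\|_\Psi^2\le C\kappa\delta\lambda .
\]
Since $q/n\le C\delta$, this completes the proof of \eqref{eq:bounds}.

\emph{Step 4: uniform convergence of power.} Take any sequence of parameters. By passing to a subsequence, assume that $r$ is constant or tends to infinity, and that $\lambda/\sqrt r\to m\in[0,\infty]$. Put $\hat\lambda=\Delta/(1+h)$.

If $m<\infty$, then $\lambda/n\to0$, so $h\to0$ in probability. If $m=\infty$, then eventually
\[
\ex\big(\sqrt r/\hat\lambda\big)\le\frac{2\sqrt r}{\lambda}\Big\{1+C\kappa\delta\Big(1+\frac\lambda n\Big)\Big\}\to0 .
\]
In both cases $\hat\lambda/\sqrt r\to m$ in probability.

Now $r\cF$ is distributed as $\chi_r^2(\hat\lambda)/(\chi_\nu^2/\nu)$. Because $r/\nu\to0$, the denominator is $1+o_p(r^{-1/2})$. Thus $(r\cF-r)/\sqrt r$ and $(\WG-r)/\sqrt r$ have the same limit. For finite $m$, it is a shifted and scaled noncentral chi-square law if $r$ is constant, and $\cN(m,2)$ if $r\to\infty$. For $m=\infty$, both statistics diverge.

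The case $\lambda=0$ shows that the two standardized critical values have the same finite limit. The limit laws are continuous, so the difference in rejection probabilities tends to zero. This proves \eqref{eq:uniform}. \qed

\subsection{Proof of Proposition~\ref{p:lower}}\label{app:lower}

Let $u$ be the residual from regressing $\iota$ on $X$, scaled to unit length. For $m\in\RR^N$, the matrix $um'$ belongs to $\cM$. Under i.i.d.\ errors it has $\lambda=m'\Omega^{-1}m$. Use the prior under which $\Omega^{-1}$ is Wishart with $N$ degrees of freedom and scale $I_N$, and $m$ given $\Omega$ is $\cN(0,\varrho\,\Omega)$. The value $\varrho=0$ gives a prior on the null hypothesis. For the alternative, take $\varrho=\sqrt{2/N}$.

Rotate the rows of $Y$ so that the first becomes $z'=u'Y$. Let $S$ be the cross-product matrix of the other $T-1$ rows. The law of those rows does not depend on $\varrho$. Given them, $\Omega^{-1}$ is Wishart with $N+T-1$ degrees of freedom and scale $(I+S)^{-1}$. Integrating out $\Omega$ and $m$, the conditional density of $z$ is proportional to
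\[
\Big(1+\frac{D}{1+\varrho}\Big)^{-(N+T)/2},\qquad D=z'(I+S)^{-1}z .
\]
Hence $(T/N)D$ is distributed as $(1+\varrho)F_{N,T}$, and the likelihood ratio of the two mixtures increases with $D$.

By the Neyman--Pearson lemma, the average power of any level $\gamma$ test is at most the probability that $(1+\varrho)F_{N,T}$ exceeds the $1-\gamma$ quantile of $F_{N,T}$. The variable $(2/N+2/T)^{-1/2}\log F_{N,T}$ is asymptotically standard normal. The bound therefore tends to $\Phi_{\cN}((1+c_*)^{-1/2}-z_\gamma)$.

Under the same prior, $\lambda\sim\varrho\chi_N^2$, so $\lambda/\sqrt{2N}\to1$ in probability. The average power of $\WG$ thus tends to $\Phi_{\cN}(1-z_\gamma)$. At some alternative, the difference in power is at least its average. \qed

\subsection{Proof of Theorem~\ref{t:robust}}\label{app:robust}

The spectral density of $e_t$ is bounded above and away from zero. Hence the covariance bound in Assumption~\ref{a:kappa} holds with fixed $\Psi$ and $\kappa$. Also $\delta\to0$ and $n\to\infty$, while $q$ and $r$ are bounded. Equations \eqref{eq:reg} and \eqref{eq:second} are algebraic identities. First and second moments of linear functions of $Y$ are the same as in the Gaussian model with the same $\Gamma$.

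Put $u_b=\Sigma^{-1/2}\cH\Xi_b$. It follows that $(u_1,\dots,u_n)$ has mean zero and identity covariance, and is uncorrelated with $(\bar v_1,\dots,\bar v_n)$. The latter has covariance between $I$ and $\kappa I$. By (R2), $\ex\bar v_b=0$ for $b\ge2$. By Step 3 above, $\bar v_1=O_p(1)$.

Consider the sample second-moment matrix of $(u_b,\bar v_b)$ over $b\ge2$. Each entry has the form $\tilde\varepsilon'P_1'P_2\tilde\varepsilon/(n-1)$. Here $\tilde\varepsilon$ stacks the standardized innovations, and each $P_i$ has $n-1$ rows and $\|P_i\|_{op}^2\le\kappa$. For independent centered vectors of fixed dimension with bounded fourth moments, the variance of a quadratic form is at most a constant times the squared Frobenius norm of its matrix. Each entry therefore has variance $O(1/n)$, and
\[
\frac1n\sum_{b\ge2}u_bu_b'\overset{p}{\to}I,\qquad
\frac1n\sum_{b\ge2}u_b\bar v_b'\overset{p}{\to}0,\qquad
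\frac1n\sum_{b\ge2}\bar v_b\bar v_b'\succeq(1-o_p(1))I .
\]

In the regression \eqref{eq:second}, the dummy $s_b$ fits the first observation exactly. The coefficient on $\bar v_b$ and the residual covariance are thus estimated from $b\ge2$. The display shows that both are consistent after standardization by $\Sigma^{-1/2}$, and that $h\to0$ in probability. Using \eqref{eq:Pi1}, we obtain
\[
r\cF=\|\Sigma^{-1/2}\theta+u_1\|^2+o_p(1)=\|\Pi_1(Y-\mu_0)\|_\Gamma^2+o_p(1).
\]

Let $H_1,\dots,H_r$ be a $\Gamma$-orthonormal basis of the range of $\Pi$. The lower bound on $\Delta$, applied with $\mu-\mu_0=H_i$, gives $\|\Pi_1H_i\|_\Gamma^2\ge1-C\kappa\delta$. Both projectors have rank $r$. Hence, in the Hilbert--Schmidt norm of the $\Gamma$-inner product,
\[
\|\Pi-\Pi_1\|_{HS}^2=2r-2\sum_i\|\Pi_1H_i\|_\Gamma^2\le2rC\kappa\delta\to0 .
\]
Both projectors vanish on $\cM_0$, so
\[
\ex\|(\Pi-\Pi_1)(Y-\mu_0)\|_\Gamma^2\le(1+\lambda)\|\Pi-\Pi_1\|_{HS}^2\to0 .
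\]
Since $\ex\WG=r+\lambda$ is bounded, $r\cF-\WG\to0$ in probability.

Under the null hypothesis, $\WG$ is the squared length of the vector $(\langle H_i,E\rangle_\Gamma)_{i\le r}$. This vector has identity covariance and can be written as $\sum_ta_t\varepsilon_t$. By \eqref{eq:norms} and \eqref{eq:smin}, each $H_i$ is $[\iota,X]$ times a matrix of norm $O(T^{-1/2})$, so its rows tend to zero uniformly. The matrix $\Gamma^{-1}$ is banded with bounded entries, and the moving-average coefficients of $e_t$ are absolutely summable. Hence $\max_t\|a_t\|\to0$, while $\sum_t\|a_t\|^2$ is bounded. Lyapunov's theorem gives $\WG\to\chi_r^2$ in distribution. As $\nu\to\infty$, the critical value for $r\cF$ tends to that of $\chi^2_r$, and the rejection probability tends to $\gamma$. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (2003), \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed., Wiley.

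Bai, Z. and Saranadasa, H. (1996), ``Effect of High Dimension: By an Example of a Two Sample Problem,'' \emph{Statistica Sinica}, 6, 311--329.

Barber, R. F. and Cand\`es, E. J. (2015), ``Controlling the False Discovery Rate via Knockoffs,'' \emph{Annals of Statistics}, 43, 2055--2085.

Cochrane, D. and Orcutt, G. H. (1949), ``Application of Least Squares Regression to Relationships Containing Auto-Correlated Error Terms,'' \emph{Journal of the American Statistical Association}, 44, 32--61.

Dufour, J.-M. (1990), ``Exact Tests and Confidence Sets in Linear Regressions with Autocorrelated Errors,'' \emph{Econometrica}, 58, 475--494.

Dufour, J.-M. and Torr\`es, O. (2000), ``Markovian Processes, Two-Sided Autoregressions and Finite-Sample Inference for Stationary and Nonstationary Autoregressive Processes,'' \emph{Journal of Econometrics}, 99, 255--289.

Feng, L., Ma, H., and Wang, Z. (2026), ``Testing Alpha in High-Dimensional Conditional Time-Varying Factor Models with Dependent Observations,'' arXiv:2604.13772.

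Gibbons, M. R., Ross, S. A., and Shanken, J. (1989), ``A Test of the Efficiency of a Given Portfolio,'' \emph{Econometrica}, 57, 1121--1152.

Hannan, E. J. (1955), ``An Exact Test for Correlation between Time Series,'' \emph{Biometrika}, 42, 316--326.

Hannan, E. J. (1970), \emph{Multiple Time Series}, Wiley.

Knill, E. and Laflamme, R. (1997), ``Theory of Quantum Error-Correcting Codes,'' \emph{Physical Review A}, 55, 900--911.

Krishnaiah, P. R. and Murthy, V. K. (1966), ``Simultaneous Tests for Trend and Serial Correlations for Gaussian Markov Residuals,'' \emph{Econometrica}, 34, 472--480.

Lei, L. and Bickel, P. J. (2021), ``An Assumption-Free Exact Test for Fixed-Design Linear Models with Exchangeable Errors,'' \emph{Biometrika}, 108, 397--412.

Moriya, K. and Noda, A. (2025), ``A Note on the Asymptotic Properties of the GLS Estimator in Multivariate Regression with Heteroskedastic and Autocorrelated Errors,'' arXiv:2503.13950.

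Moriya, K. and Noda, A. (2026), ``Finite-Sample Properties of Model Specification Tests for Multivariate Dynamic Regression Models,'' arXiv:2601.21272.

Ogawara, M. (1951), ``A Note on the Test of Serial Correlation Coefficients,'' \emph{Annals of Mathematical Statistics}, 22, 115--118.

P\"otscher, B. M. and Preinerstorfer, D. (2018), ``Controlling the Size of Autocorrelation Robust Tests,'' \emph{Journal of Econometrics}, 207, 406--431.

Preinerstorfer, D. and P\"otscher, B. M. (2016), ``On Size and Power of Heteroskedasticity and Autocorrelation Robust Tests,'' \emph{Econometric Theory}, 32, 261--358.

Rao, C. R. (1967), ``Least Squares Theory Using an Estimated Dispersion Matrix and Its Application to Measurement of Signals,'' \emph{Proceedings of the Fifth Berkeley Symposium}, 1, 355--372.

Salaevskii, O. V. (1971), ``Minimax Character of Hotelling's $T^2$ Test. I,'' in \emph{Investigations in Classical Problems of Probability Theory and Mathematical Statistics}, Consultants Bureau.

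Subba Rao, S. (2018), ``Orthogonal Samples for Estimators in Time Series,'' \emph{Journal of Time Series Analysis}, 39, 313--337.

Whittle, P. (1963), ``On the Fitting of Multivariate Autoregressions, and the Approximate Canonical Factorization of a Spectral Density Matrix,'' \emph{Biometrika}, 50, 129--134.

\endgroup
\end{document}
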